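# Optimal normalizing transformations for generalized linear models with small dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to obtain robust estimators for a generalized linear model is to transform the responses so that they resemble those of a homoscedastic normal regression. We determine how close the resemblance can be made when the dispersion is small. Consider a one-parameter exponential family whose largest absolute skewness is $\gamma$, and allow any randomized transformation that does not depend on the parameter. The target is the normal family with constant variance that keeps a fraction $1-\delta$ of the Fisher information. Under regularity conditions, if $\delta\to0$ and $\delta^3/\gamma^2\to\infty$, the smallest total variation error is
$$\exp\{-(\pi^2/24+o(1))\,\delta^3\gamma^{-2}\log(1/\delta)\}.$$
The same formula holds for transformations in the opposite direction. The conditions cover Poisson, binomial and gamma responses with large counts or large shape. In this regime we also find, with its exact constant, the information that must be given up to normalize $n$ responses, and we transfer risk bounds under outlier contamination from normal regression.

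*Keywords:* Transformations; Variance stabilization; Le Cam deficiency; Robust estimation; Moment problem

## 1. Introduction

Much of the theory of robust regression is calibrated at a model with normal errors of constant variance. A generalized linear model (GLM) has no such errors. Valdora and Yohai (2014) addressed this by applying a redescending M-estimator to variance stabilized responses. A transformation that acts on each response separately, without using the parameter, suits this purpose because one outlier remains one outlier. However, the transformed errors still have a distribution that depends on the parameter, so a consistency correction is needed. Valdora and Yohai (2026) come closer to normality by letting the transformation depend on the parameter. This leaves the question of how close to a normal regression a GLM can be brought without knowing the parameter, and at what cost in efficiency.

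Variance stabilizing transformations go back to Bartlett (1947) and Anscombe (1948). Efron (1982) asked how normal a family can be made by a monotone transformation, and studied the conflict between normalizing and stabilizing. Brown et al. (2010) used transformations of binned data in nonparametric regression. Randomized transformations appear in the theory of asymptotic equivalence; see Grama and Nussbaum (1998), Brown et al. (2004), Ray and Schmidt-Hieber (2018) and Ouimet (2021). There the normal model keeps all the Fisher information, and the error bounds for one Poisson count with mean $\lambda$ are of order $\lambda^{-1/2}$. The idea of trading a little information against the distance between experiments is found in Le Cam (1974).

Closest to our construction are the reductions of Lou et al. (2024, 2025). They start from Laplace, Erlang, uniform or normal location models and use the positive part of a signed kernel. They reach error $\eta$ while increasing the noise by a power of $\log(1/\eta)$.

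In this paper we find the exact exponent of the best error when the loss of information tends to zero. It depends on the family only through its largest skewness. For Poisson means at least $\lambda_0$, and a loss $\delta$ with $\lambda_0^{-1/3}\ll\delta\ll1$, the best error is
$$\delta^{\,(\pi^2/24+o(1))\lambda_0\delta^3}.$$
The lower bound holds for every randomized transformation. To our knowledge this exponent was not known for any non-normal family. The results are asymptotic and require the skewness to tend to zero. They do not cover Bernoulli responses or bounded Poisson means.

Section 2 gives the definitions, the assumptions and some examples. Section 3 contains the main theorem. Section 4 treats samples of size $n$, and Section 5 contaminated samples. Section 6 presents the conclusions. All proofs are in Appendix A.

## 2. Normalizing transformations

### 2.1. Definitions and assumptions

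Let $F_\theta$ have density $h(y)\exp(\theta y-\kappa(\theta))$ with respect to Lebesgue measure or to counting measure on the integers. The parameter ranges over an interval $\Theta_0$ in the interior $\Theta$ of the natural parameter space. Put
$$V(\theta)=\kappa''(\theta),\qquad m(\theta)=\int^\theta V(t)^{1/2}dt,\qquad \gamma=\sup_{\theta\in\Theta_0}\frac{|\kappa'''(\theta)|}{V(\theta)^{3/2}}.$$
The classical variance stabilizing transformation is $m((\kappa')^{-1}(y))$, and its distribution is roughly $\mathcal N(m(\theta),1)$.

A randomized transformation is a Markov kernel $K$. We write $KP$ for the distribution of its output when the input has distribution $P$. Let $d$ be either the total variation distance $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ or the Hellinger distance $d_H$, where $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_{TV}\le d_H$. For $0\le\delta<1$ define
$$\Delta^{\to}=\inf_K\sup_{\theta\in\Theta_0}d\Big(KF_\theta,\ \mathcal N\big(m(\theta),\tfrac1{1-\delta}\big)\Big),\tag{1}$$
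$$\Delta^{\leftarrow}=\inf_K\sup_{\theta\in\Theta_0}d\Big(K\mathcal N\big(m(\theta),1-\delta\big),\ F_\theta\Big).\tag{2}$$

In both problems the Fisher information of the target is $1-\delta$ times that of the source, at every $\theta$. Up to an affine map, this requirement determines a smooth normal family with constant variance. Both errors are non-increasing in $\delta$, since normal noise can always be added.

We consider a sequence of families, intervals $\Theta_0$ and numbers $\delta$, with $0<\gamma\to0$. The index of the sequence is omitted. Let
$$\kappa_\theta(u)=\log E_\theta\exp\{u(y-\kappa'(\theta))/V(\theta)^{1/2}\},$$
and let $\chi_\theta$ be the characteristic function of the same standardized variable. For fixed positive constants $B$ and $B'$, let $\Theta_1$ be the set of $\theta\in\Theta$ such that $m(\theta)$ is within $1/(B\gamma)$ of $m(\Theta_0)$. We use the following assumptions.

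**A1** For $\theta\in\Theta_1$, $\kappa_\theta$ is finite for real $|u|<1/(B\gamma)$ and extends analytically to the disc of that radius, where $|\kappa_\theta''(u)-1|\le B\gamma|u|$.

**A2** For $\theta\in\Theta_1$, $\int_{|\tau|\ge1/(B\gamma)}|\chi_\theta(\tau)|\,d\tau\le\exp\{-1/(B'\gamma^2)\}$. In the discrete case the integral is restricted to $|\tau|\le\pi V(\theta)^{1/2}$.

**A3** The interval $m(\Theta_0)$ has length at least $1/(B\gamma)$.

A1 controls the higher cumulants by powers of $\gamma$. A2 is a Cramér condition. A3 is needed only for the lower bounds.

### 2.2. Some examples

In each example the formulas given imply A1–A3 when $B$ and $B'$ are large enough.

#### 2.2.1. Poisson regression

Let the mean satisfy $\lambda\ge\lambda_0\to\infty$. Then $m=2\lambda^{1/2}$ and $\gamma=\lambda_0^{-1/2}$. We have $\kappa_\theta''(u)=\exp(u/\lambda^{1/2})$, and $|\chi_\theta(\tau)|\le\exp(-2\tau^2/\pi^2)$ for $|\tau|\le\pi V^{1/2}$.

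#### 2.2.2. Binomial regression

Let $F_\theta$ be $\mathrm{Bi}(k,\lambda)$ with $\lambda_0\le\lambda\le1-\lambda_0$, where $\lambda_0\le1/3$ and $k\lambda_0\to\infty$. Then $m=2k^{1/2}\arcsin\lambda^{1/2}$ and $\gamma=(1-2\lambda_0)/(k\lambda_0(1-\lambda_0))^{1/2}$. We have $\kappa_\theta''(u)=e^w/(1-\lambda+\lambda e^w)^2$ with $w=u/V^{1/2}$. The bound on $\chi_\theta$ is the same as in the Poisson case.

#### 2.2.3. Gamma regression

Let the shape be $k\to\infty$, and let the mean $\lambda$ range over $(0,\infty)$. Then $m=k^{1/2}\log\lambda$ and $\gamma=2k^{-1/2}$. We have $\kappa_\theta''(u)=(1-u/k^{1/2})^{-2}$ and $|\chi_\theta(\tau)|=(1+\tau^2/k)^{-k/2}$.

## 3. The optimal error

The following theorem is our main result.

**Theorem 1.** *Assume A1–A3, $\delta\to0$ and $\delta^3/\gamma^2\to\infty$. Let $\Delta$ be $\Delta^\to$ or $\Delta^\leftarrow$, with $d=d_{TV}$ or $d=d_H$. Then*
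$$\log\frac1\Delta=\Big(\frac{\pi^2}{24}+o(1)\Big)\frac{\delta^3}{\gamma^2}\log\frac1\delta .$$

**Corollary 1.** *Assume A1–A3 and $\gamma\to0$. Then $\Delta=O(\gamma^j)$ for every fixed $j$ if and only if $\delta/\gamma^{2/3}\to\infty$.*

**Remark 1.** The constant arises as follows. Laplace inversion gives an almost exact transformation, but it has negative probabilities. After rescaling, the noise that it adds has cumulant generating function $N(v^2/2\pm v^3/6)$ at the least favorable parameter, where $N=4\delta^3/\gamma^2$. No probability distribution has these cumulants (Marcinkiewicz, 1939). The proof shows, in effect, that the corresponding moments can be matched up to order about $2N\pi^2/96$ and no further. Each matched moment reduces the error by a factor of about $\delta^{1/2}$.

## 4. Samples of size n

Consider independent responses with arbitrary parameters $\theta_1,\dots,\theta_n\in\Theta_0$. Define $\Delta_n^\to$ and $\Delta_n^\leftarrow$ as in (1) and (2), using product distributions and $d=d_{TV}$. The infimum is now over all kernels acting on the whole sample. Let $\Delta_n$ denote either quantity, and put
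$$\Gamma=\frac{\pi^2}{12}\,\frac{\delta^3}{\gamma^2}\log\frac1\delta .$$

**Theorem 2.** *Suppose that the assumptions of Theorem 1 hold.*

*(i) If $\limsup(\log n)/\Gamma<1$, then $\Delta_n\to0$. This is achieved by applying one kernel independently to each response.*

*(ii) If $\liminf(\log n)/\Gamma>1$, then $\Delta_n\to1$.*

Thus transformations that combine different responses do not improve the threshold.

**Corollary 2.** *Assume A1–A3, $\gamma^2\log n\to0$ and $\log n/\log(1/\gamma)\to\infty$. Let $\delta_n$ be the infimum of the values of $\delta$ for which $\Delta_n\le1/2$. Then*
$$\delta_n\sim\left(\frac{36}{\pi^2}\,\frac{\gamma^2\log n}{\log\{1/(\gamma^2\log n)\}}\right)^{1/3}.$$

For example, for Poisson means at least $(\log n)^2$ the required loss is asymptotic to $\{36/(\pi^2\log n\,\log\log n)\}^{1/3}$.

## 5. Robust estimation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ have any joint distribution that does not depend on $\boldsymbol\beta$. Fixed designs are included. Let $g$ be a link, and let $\boldsymbol\beta$ range over a set on which all $\theta_i=g(\boldsymbol\beta'\mathbf x_i)$ lie in $\Theta_0$ a.s. Given the covariates, the responses are independent. They have distribution $F_{\theta_i}$ in the GLM and $\mathcal N(m(\theta_i),\sigma^2)$ in the normal model.

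An adversary who sees $\boldsymbol\beta$ and the sample may replace up to $k$ pairs $(y_i,\mathbf x_i)$ by arbitrary values. For a loss with values in $[0,1]$, let $\mathcal R_k$ and $\mathcal R_k(\sigma^2)$ be the minimax risks of randomized estimators in the two contaminated models.

**Theorem 3.** *Under the assumptions of Theorem 2(i) there is a sequence $e_n\to0$, which does not depend on $p$, $k$, the design, the link or the loss, such that*
$$\mathcal R_k(1-\delta)-e_n\le\mathcal R_k\le\mathcal R_k\big(\tfrac1{1-\delta}\big)+e_n .$$
*Moreover, take any estimator for the normal model with $\sigma^2=1/(1-\delta)$ and apply it to the transformed GLM sample. For every $\boldsymbol\beta$, its worst-case risk under contamination increases by at most $e_n$.*

**Remark 2.** If $m\circ g$ is linear, as for the Poisson family with square root link, the target is the normal linear model. Without outliers, the MM-estimator of Yohai (1987) computed from the transformed sample then has its normal-model distribution up to total variation $e_n$. This holds in every dimension in which the estimator is defined, with no consistency correction.

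## 6. Conclusions

For exponential families satisfying A1–A3, we have determined the exponent of the best transformation to and from normality in the range $\gamma^{2/3}\ll\delta\ll1$. The exponent is universal, with constant $\pi^2/24$. It gives a sharp threshold for normalizing $n$ responses. This threshold is attained one response at a time, and therefore without spreading outliers.

We have not determined the exponent when $\delta$ is fixed or when $\delta^3/\gamma^2$ is bounded. We make no claim about numerical accuracy for moderate counts.

## Appendix A

### A.1. Notation and local expansions

Put $t^*=\pi^2/96$ and
$$N=\frac{4\delta^3}{\gamma^2},\quad L=\log\frac1\delta,\quad U=\frac{2\delta}\gamma=\Big(\frac N\delta\Big)^{1/2},\quad R=N^{1/2}L,\quad \Omega=U\delta^{-1/3}.$$
Theorem 1 states that $\Delta=\delta^{(t^*+o(1))N}$. Since $N\to\infty$ and $\delta\to0$,
$$NL\ll R^2\ll UR\ll\delta\Omega^2,\qquad \delta R^2=o(N),\qquad \gamma R+\gamma^2\Omega^2=o(\delta).\tag{3}$$

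The letters $c$ and $C$ denote positive constants, and inequalities are asserted far enough along the sequence. A quantity is *negligible* if it is $O(\delta^{CN})$ for every fixed $C$. For instance, $e^{-cR^2}$ is negligible. Fixed powers of $1/\gamma$, as well as $e^{O(N)}$ and $L^{O(N)}$, are at most $\delta^{-o(N)}$.

We treat (1) and (2) together. Index both families by $s=m(\theta)$. Put $M=m(\Theta_0)$, and let $M_j$ be the set of points within $jR$ of $M$. The source is $X\sim P_s$, with density $p_s$ and variance $V_s$. The target is $Z\sim Q_s$, with density $q_s$. Both are exponential families satisfying A1 and A2, after increasing $B'$ if necessary. In A.1–A.4, $\theta$ denotes the natural parameter of the source. Integrals $dZ$ refer to the dominating measure of the target.

Fix a base point $s\in M_5$. Let $x=x_s$ and $z=z_s$ be $X$ and $Z$ standardized under $P_s$ and $Q_s$. Let $a$ and $b$ be their cumulant generating functions. The local estimates below are uniform in $s$ and in $|x|,|z|\le CR$. By A1 and Chernoff's bound,
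$$P_s(|x|\ge R/2)+Q_s(|z|\ge R/2)\le e^{-R^2/10}.\tag{4}$$
Let $\hat s(X)$ be the index at which the source has mean $X$, and define $\hat s(Z)$ likewise. By A1 these exist in the range considered, and
$$x_s=\hat s(X)-s+O(\delta R),\qquad z_s=\hat s(Z)-s+O(\delta R).\tag{5}$$
Indeed, the error is $O(\gamma R^2)$ for the original family and $O(\delta R)$ for the normal one.

Use the local parameter $u=(\theta-\theta_s)V_s^{1/2}$. The likelihood ratios with respect to $P_s$ and $Q_s$ are $e^{ux-a(u)}$ and $e^{w(u)z-b(w(u))}$, where $w$ is increasing and $w(0)=0$. The relation between the Fisher informations is
$$b''(w)\,w'^2=\rho^2a''(u),\qquad \rho=(1-\delta)^{1/2}.\tag{6}$$
By A1, the primitives of $(a'')^{1/2}$ and $(b'')^{1/2}$ that vanish at 0 have the form $u+O(\gamma|u|^2)$ and are injective on a disc of radius $c/\gamma$. Hence $w$ extends analytically to such a disc, with $w'=\rho+O(\gamma|u|)$ and $w''=O(\gamma)$.

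Define
$$\Phi(u)=\Phi(u;x,z)=a(u)-ux+w(u)z-b(w(u)),\qquad Y=\frac{x-\rho z}{\delta U}.$$
Then $\Phi(0)=0$, $\Phi'(0)=-\delta UY$ and, by (6),
$$\Phi''=\delta a''+w''\{z-b'(w)\}.$$
This is bounded on a disc of radius $c/\gamma$. Cauchy's estimates give $\Phi'''=O(\gamma)$ and $\Phi''''=O(\gamma^2)$ on a smaller such disc.

Put
$$\alpha_s=\{b'''(0)-a'''(0)\}/\gamma,\qquad \varphi_\alpha(v)=v^2/2+\alpha v^3/6.$$
One of the two families is normal, so $\sup_M|\alpha_s|=1$. By A1, $\alpha_s$ changes by $o(1)$ when $s$ changes by $O(R)$. Differentiating (6) gives $w''(0)=-\gamma\alpha_s/2+O(\gamma\delta)$. Therefore, uniformly for bounded complex $v$,
$$\Phi''(Uv)=\delta\{1+\alpha_sv+o(1)\},\qquad \Phi(Uv)=N\{\varphi_{\alpha_s}(v)-vY+o(1)\}.\tag{7}$$

### A.2. A signed transformation

This section uses unbiased estimation by Laplace inversion (Washio et al., 1956) and the saddlepoint method (Daniels, 1954). Put
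$$I(x,z)=\frac1{2\pi i}\int_{-i\Omega}^{i\Omega}e^{\Phi(u;x,z)}\,du .$$
This is real. Given $\alpha$ and $v_-<0<v_+$, define
$$J(Y)=\max_{v_-\le v\le v_+}\{vY-\varphi_\alpha(v)\}.\tag{8}$$
The function $J$ is convex and Lipschitz, and $J(Y)\ge c|Y|-C$.

**Lemma 1.** *Fix $v_-<0<v_+$ and $\varepsilon>0$. Let $\alpha=\alpha_s$, and suppose that $1+\alpha v\ge\varepsilon$ on $[v_-,v_+]$.*

*(i) For $v\in[v_-,v_+]$ and $|\tau|\le2\Omega$,*
$$\operatorname{Re}\Phi(Uv+i\tau)\le\Phi(Uv)-\varepsilon\delta\tau^2/4.$$
*If the path in $I$ is replaced by the segment from $Uv-i\Omega'$ to $Uv+i\Omega'$, where $\Omega/2\le\Omega'\le2\Omega$, then $I$ changes by $O(e^{-c\delta\Omega^2})$.*

*(ii) $\delta^{1/2}|I|\le e^{-N(J(Y)-o(1))}$.*

*(iii) If $\varphi_\alpha'(v_-)+\varepsilon\le Y\le\varphi_\alpha'(v_+)-\varepsilon$, then $\delta^{1/2}I\ge e^{-N(J(Y)+o(1))}$.*

**Proof.** Since $\Phi$ is real on the real axis,
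$$\operatorname{Re}\Phi''(Uv+i\tau)=\Phi''(Uv)+O(\gamma^2\Omega^2)\ge\varepsilon\delta/2 .$$
Integrating twice gives the inequality in (i). The two paths can be joined by segments on which $|\operatorname{Im}u|\ge\Omega/2$. Since $\Phi(Uv)=O(UR)=o(\delta\Omega^2)$, Cauchy's theorem completes the proof of (i).

For (ii), use (i) with the maximizer in (8). The error from changing the path is absorbed because $NJ(Y)=O(UR)$.

In case (iii), (7) gives a real $u_0\in[Uv_-,Uv_+]$ with $\Phi'(u_0)=0$, and $\Phi(u_0)\ge-N(J(Y)+o(1))$. On the vertical path through $u_0$,
$$\big|e^{\Phi(u_0+i\tau)-\Phi(u_0)}-e^{-\Phi''(u_0)\tau^2/2}\big|\le C\gamma|\tau|^3e^{-\varepsilon\delta\tau^2/4}.$$
So this path gives the value $e^{\Phi(u_0)}(2\pi\Phi''(u_0))^{-1/2}\{1+O(\gamma\delta^{-3/2})\}$. Since $\gamma\delta^{-3/2}=2N^{-1/2}$, (iii) follows. □

Lemma 1 always applies with $v_\pm=\pm1/2$ and $\varepsilon=1/3$.

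Let $f_s(x)=V_s^{1/2}p_s(X)$, taking the continuous version in the continuous case. A1 gives $|e^{a(i\tau)}|\le e^{-\tau^2/3}$ for $|\tau|<1/(B\gamma)$. By Fourier inversion and A2,
$$f_s(0)=\frac1{2\pi}\int_{-\Omega}^\Omega e^{a(i\tau)}d\tau+\text{negligible}=(2\pi)^{-1/2}+o(1).\tag{9}$$
In the discrete case we use (9) only when the mean of $P_s$ is an integer.

Call $(X,Z)$ *admissible* if $\hat s(X)\in M_3$ and $|\hat s(X)-\hat s(Z)|\le R$. For such pairs define, with base point $s=\hat s(X)$,
$$k_0(Z|X)=q_s(Z)\,I(0,z)/f_s(0).$$
Put $k_0=0$ for other pairs.

Equivalently, $k_0=(2\pi i)^{-1}\int\{q_\theta(Z)/p_\theta(X)\}\,d\theta$ along a vertical segment, where the densities are continued analytically in $\theta$. In the coordinate of any other base point $s$ within $CR$, this segment has abscissa $O(R)=o(U)$ and half-length $\Omega(1+o(1))$. Thus Lemma 1(i) gives, for admissible pairs,
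$$k_0(Z|X)f_s(x)=q_s(Z)\{I(x,z)+\text{negligible}\}.\tag{10}$$

**Lemma 2.** *(i) If $\hat s(X)\in M_3$, then $\int k_0(Z|X)\,dZ=1+\text{negligible}$.*

*(ii) If $s\in M$ and $|\hat s(Z)-s|\le2R$, then $\int k_0(Z|X)\,P_s(dX)=q_s(Z)(1+\text{negligible})$.*

**Proof.** (i) Take $s=\hat s(X)$. Integrating over all $z$ gives $\int e^{\Phi(i\tau;0,z)}dQ_s=e^{a(i\tau)}$. The inadmissible values satisfy $|z|\ge R/2$. By the Cauchy–Schwarz inequality they contribute at most
$$Q_s(|z|\ge R/2)^{1/2}\exp\{\operatorname{Re}\Phi(i\tau;0,0)+b(2\operatorname{Re}w(i\tau))/2\}.$$
For $|\tau|\le\Omega$ we have $\operatorname{Re}w(i\tau)=O(\gamma\tau^2)$, so the last term in the exponent is $O(\gamma^2\tau^4)=o(\delta\tau^2)$. By Lemma 1(i) the exponent is non-positive. Now apply (4) and (9).

(ii) By (10) it suffices to show that the integral of $I(x,z)$ over the admissible $x$ is $1+\text{negligible}$. In the discrete case this integral is a sum multiplied by the span $\ell=V_s^{-1/2}$. Here $\ell=O(\gamma)$ by A1, because the characteristic function has modulus one at $2\pi/\ell$.

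The admissible $x$ form an interval. The integral of $e^{-ux}$ over it equals $(e^{-ux_1}-e^{-ux_2})/D(u)$, where $D(u)=u$ or $D(u)=(1-e^{-\ell u})/\ell$. By (5), $x_1-\rho z\sim-R$ and $x_2-\rho z\sim R$. Also $D(u)=u(1+o(1))$ for $|u|\le2\Omega$, and $D'(0)=1$. Up to a negligible error, the required integral is
$$\frac1{2\pi i}\int_{U/2-i\Omega}^{U/2+i\Omega}\frac{e^{\Phi(u;x_1,z)}-e^{\Phi(u;x_2,z)}}{D(u)}\,du .$$
By (7) and Lemma 1(i), the second exponential is at most $e^{O(N)-UR/4}$ in modulus, which is negligible. For the first, move the path to abscissa $-U/2$, where the same bound holds. The horizontal sides are negligible, and the pole at 0 has residue 1. □

### A.3. Proof of the upper bound in Theorem 1

We remove the negative part of $k_0$ by adding a function with many vanishing moments. For moment matching in statistics see Wu and Yang (2020). Inequality (11) below is a restricted range inequality of the kind introduced by Mhaskar and Saff (1985); we include its proof.

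**Lemma 3.** *Let $0<t<t^*$ and $|\alpha|\le1$. There are $v_-<0<v_+$ with $1+\alpha v>0$ on $[v_-,v_+]$, a compact interval $A_1\subset(\varphi_\alpha'(v_-),\varphi_\alpha'(v_+))$ and $\varepsilon>0$, all depending only on $t$ and $\alpha$, with the following property. For $J$ as in (8), there is a continuous function $r$, depending on $N$ and $\delta$, such that*

*(i) $r\ge-e^{-N(J+\varepsilon)}$ everywhere, and $r\ge e^{-N(J-\varepsilon)}$ outside $A_1$;*

*(ii) $|r(Y)|\le e^{N(C-c|Y|)}$;*

*(iii) for $|\operatorname{Re}v|\le c$,*
$$\Big|\int e^{NvY}r(Y)\,dY\Big|\le e^{CN}\min(1,|v|)^{2tN}e^{-\delta N(\operatorname{Im}v)^2/2}.$$

**Proof.** *Step 1: choice of an interval.* Let $J_\alpha$ be the Legendre transform of $\varphi_\alpha$ restricted to $\{1+\alpha v\ge0\}$. For $A=[Y_-,Y_+]$ with midpoint $\bar Y$ and length $|A|$, put $Y_\psi=\bar Y+\frac12|A|\cos\psi$ and
$$t_\pm(A)=\frac{|A|}{4\pi}\int_0^\pi\frac{J_\alpha(Y_\pm)-J_\alpha(Y_\psi)}{|Y_\pm-Y_\psi|}\,d\psi .$$

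Suppose first that $\alpha=1$. With $\xi=(1+2Y)^{1/2}$ we have $J_1=\xi^3/3-\xi^2/2+1/6$. Let $A$ correspond to $0\le\xi\le\pi/2$. Then $|A|=\pi^2/8$, and $Y_\psi$ corresponds to $\xi=(\pi/2)\cos(\psi/2)$. The two integrands are
$$1-\frac23\xi\qquad\text{and}\qquad\frac23\Big(\xi+\frac{\pi^2/4}{\pi/2+\xi}\Big)-1 .$$
Both $\xi$ and $(\pi^2/4)/(\pi/2+\xi)$ have average 1 over $[0,\pi]$. So both integrands have average $1/3$, and $t_\pm=\pi^2/96$.

For $\alpha\ne0$ we have $J_\alpha(Y)=\alpha^{-2}J_1(\alpha Y)$, and the interval $A/\alpha$ gives $t_\pm=t^*/\alpha^2$. For $\alpha=0$, the interval $[-1,1]$ gives $t_\pm=1/4>t^*$.

Fix $t'\in(t,t^*)$. In every case we may shrink the interval slightly and keep $t_\pm\ge t'$. We can then choose $v_\pm$ as in the statement with $A\subset(\varphi_\alpha'(v_-),\varphi_\alpha'(v_+))$. On $A$ we have $J=J_\alpha$.

*Step 2: growth of polynomials.* Let $P$ be a polynomial of degree at most $2tN$ with $|P|\le e^{NJ}$ on $A$. For real $Y\notin A$ write $Y=\bar Y+\frac14|A|(\zeta+1/\zeta)$ with $-1<\zeta<1$. Put $H(Y)=1/|\zeta|-|\zeta|$, so that $H(Y)\ge2\log(1/|\zeta|)$. The Poisson kernel of the unit disc at $\zeta$ is $\frac14|A|H(Y)/|Y-Y_\psi|$.

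The function $\log|\zeta^{\deg P}P(Y(\zeta))|$ is subharmonic in the disc. Hence
$$\frac{\log|P(Y)|}N\le tH(Y)+J(Y)-H(Y)\frac{|A|}{4\pi}\int_0^\pi\frac{J(Y)-J(Y_\psi)}{|Y-Y_\psi|}\,d\psi .$$
By convexity, the last quotient does not increase when $Y$ is moved to the nearer endpoint of $A$. Therefore
$$|P(Y)|\le\exp[N\{J(Y)-(t'-t)H(Y)\}].\tag{11}$$

*Step 3: construction of $r$.* Choose $A_1$ with $A$ in its interior. Then choose $\varepsilon$ so that $(t'-t)H(Y)\ge5\varepsilon(1+|Y|)$ outside $A_1$. By (11), every polynomial of degree at most $2tN$ satisfies
$$\Big|\int_{A_1^c}P\,e^{-N(J-2\varepsilon)}\,dY\Big|\le e^{-2\varepsilon N}\max_A|P|e^{-NJ}.$$
By the Hahn–Banach and Riesz theorems there is a signed measure $\nu$ on $A$, of norm at most $e^{-2\varepsilon N}$, such that
$$r_0=e^{-N(J-2\varepsilon)}1_{A_1^c}\,dY-e^{-NJ}\nu$$
annihilates all these polynomials. Let $r$ be the density of $r_0*\mathcal N(0,\sigma^2)$, where $\sigma^2=\delta/N+1/N^2$.

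Recall that $J$ is Lipschitz, and note that $N\sigma^2\to0$ and $1/\sigma\le N$. After smoothing, the second part of $r_0$ is therefore at most $e^{-N(J+2\varepsilon-o(1))}$ in absolute value. The first part is non-negative and at most $e^{-N(J-2\varepsilon-o(1))}$. Outside $A_1$ it is at least $e^{-N(J-2\varepsilon+o(1))}$. This gives (i) and (ii).

The function $\int e^{NvY}dr_0$ is analytic and bounded by $e^{CN}$ in a strip $|\operatorname{Re}v|\le c$. It has a zero of order greater than $2tN$ at 0. Schwarz's lemma and the smoothing factor $e^{N^2\sigma^2v^2/2}$ give (iii). □

For such a function put $\tilde r(\xi)=\delta^{-1/2}r(\xi/(\delta U))$.

**Lemma 4.** *Let $x$ be a standardized variable whose cumulant generating function $a$ satisfies the conditions in A1. If $1/2\le|\lambda|\le2$ and $|x_*|\le CR$, then*
$$|E\,\tilde r(\lambda(x-x_*))|\le\delta^{tN-o(N)}e^{-x_*^2/2}.$$

**Proof.** Let $T(u)=\int e^{-u\xi}\tilde r(\lambda\xi)\,d\xi$. This is $N^{1/2}/|\lambda|$ times the integral in Lemma 3(iii) at $v=-u/(\lambda U)$. By Laplace inversion along $u=x_*+i\tau$,
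$$E\,\tilde r(\lambda(x-x_*))=\frac1{2\pi}\int T(u)\,Ee^{u(x-x_*)}\,d\tau .$$
We have $|Ee^{u(x-x_*)}|\le e^{a(x_*)-x_*^2}=e^{-x_*^2/2+o(N)}$. For $|\tau|\le c/\gamma$, A1 gives an additional factor $e^{-\tau^2/4}$. Apart from the factor $e^{-x_*^2/2}$, this range contributes at most
$$e^{CN}\int\Big(\frac{CR^2+\tau^2}{U^2}\Big)^{tN}e^{-\tau^2/4}d\tau\le e^{O(N)}(\delta L^2)^{tN}=\delta^{tN-o(N)}.$$
The remaining range contributes at most $e^{CN}\int_{|\tau|>c/\gamma}e^{-\delta^2\tau^2/8}d\tau$. This is negligible because $\delta^2/\gamma^2=N/(4\delta)$. □

**Proof of the upper bound.** Fix $0<t<t^*$. For each $\alpha\in[-1,1]$ take the objects of Lemma 3. Take also a compact interval $A_2\subset(\varphi_\alpha'(v_-),\varphi_\alpha'(v_+))$ with $A_1$ in its interior. For fixed $v_\pm$, the function (8) depends continuously on $\alpha$, uniformly in $Y$. By Lemma 1 there is an open interval around $\alpha$ such that, when $\alpha_s$ belongs to it,
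$$\delta^{1/2}|I|\le e^{-N(J(Y)-\varepsilon/2)},\qquad\text{and}\qquad\delta^{1/2}I\ge e^{-N(J(Y)+\varepsilon/2)}\ \text{ if }Y\in A_2.\tag{12}$$

Finitely many of these intervals cover $[-1,1]$. Since $\alpha_s$ varies slowly, for each $s\in M_5$ we can measurably select one that contains $\alpha_{s'}$ for all $s'\in M_5$ with $|s'-s|\le2R$. Let $r_s$ be the corresponding function. For admissible pairs define
$$k_1(Z|X)=\int_{|s-\hat s(Z)|\le R}q_s(Z)\,\tilde r_s(x_s-z_s)\,ds,$$
and put $k_1=0$ otherwise. We verify three properties.

*Positivity.* Fix an admissible pair at which the target density is positive. Let $s_1=\hat s(X)$, and compute $I$ and $Y$ at the base point $s_1$. Put
$$W=\int_{|s-\hat s(Z)|\le R}\frac{q_s(Z)}{q_{s_1}(Z)}\,ds .$$
By A1, $\log\{q_{\hat s(Z)}(Z)/q_s(Z)\}=(\frac12+o(1))(s-\hat s(Z))^2$ in this range. Hence
$$1\le W\le C\exp\{(s_1-\hat s(Z))^2\}.$$
If $Y$ is bounded, (5) gives $(s_1-\hat s(Z))^2=O(\delta N)$, and so $W=e^{o(N)}$.

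By (5), $\delta^{1/2}(k_0+k_1)/q_{s_1}(Z)$ is a weighted average over $s$ of the numbers
$$\delta^{1/2}I/f_{s_1}(0)+W\,r_s(Y+o(1)).$$
For each $s$, apply (9), (12) and Lemma 3(i) with the objects attached to $r_s$. If $Y\in A_2$, the number is at least $e^{-N(J(Y)+\varepsilon/2)}-e^{-N(J(Y)+\varepsilon-o(1))}$. If $Y\notin A_2$, it is at least $e^{-N(J(Y)-\varepsilon+o(1))}-3e^{-N(J(Y)-\varepsilon/2)}$. Both bounds are positive, so $k_0+k_1\ge0$.

*Total mass.* Let $\hat s(X)\in M_3$, and exchange the integrals in $\int k_1\,dZ$. Only $s$ within $2R$ of $\hat s(X)$ contribute. For each such $s$, the range of integration contains $\{|z_s|\le R/2,\ |x_s-z_s|\le R/2\}$. By (4) and Lemma 3(ii), extending it to all $Z$ has a negligible effect. Lemma 4 applied to $z_s$ with $\lambda=-1$, together with Lemma 2(i), gives
$$\int(k_0+k_1)\,dZ=1+O(\delta^{tN-o(N)}).\tag{13}$$

*Distribution of the output.* Let $s_0\in M$ and $|\hat s(Z)-s_0|\le2R$. For each $s$ in the integral defining $k_1$, A1 gives
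$$q_s(Z)\le q_{s_0}(Z)\exp\{z_{s_0}^2/2+o(N)\}.$$
As a function of $X$ we have $x_s-z_s=\lambda(x_{s_0}-x_*)$. Here $\lambda\to1$, and $x_*=z_{s_0}+O(\delta R)$ by (5). Thus $x_*^2=z_{s_0}^2+o(N)$.

For inadmissible $X$ we have $|x_s-z_s|\ge R/2$, and Lemma 3(ii) gives $|\tilde r_s|\le e^{-cUR}$. By (3) this remains negligible after multiplication by $e^{O(R^2)}$, so we may integrate over all $X$. Lemmas 4 and 2(ii) yield
$$\int(k_0+k_1)\,P_{s_0}(dX)=q_{s_0}(Z)\{1+O(\delta^{tN-o(N)})\}.\tag{14}$$

Now let $K(\cdot|X)$ have density proportional to $k_0+k_1$ when $\hat s(X)\in M_3$. For all other real inputs let it be a fixed distribution. By (4), these other inputs contribute negligible mass to $KP_{s_0}$.

By positivity, (13) and (14), the rest of $KP_{s_0}$ has density $q_{s_0}\{1+O(\delta^{tN-o(N)})\}$ on $\{|\hat s(Z)-s_0|\le2R\}$. Outside this set it has negligible mass, since such an output requires $|\hat s(X)-s_0|>R$. By (4), $Q_{s_0}$ also has negligible mass there. Consequently
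$$\sup_{s_0\in M}d_H(KP_{s_0},Q_{s_0})\le\delta^{tN-o(N)}.$$
Since $t<t^*$ is arbitrary and $d_{TV}\le d_H$, the upper bound follows. □

### A.4. Proof of the lower bound in Theorem 1

The next lemma is a quantitative form of the cubic case of Marcinkiewicz's theorem.

**Lemma 5.** *Let $t>t^*$ and $c_0>0$. Let $G$ be analytic on discs centered at 0 whose radii tend to infinity. Suppose that $|G(v)|\le e^{N(\operatorname{Re}\varphi_1(v)+o(1))}$ locally uniformly, and that $G(v)=e^{N(\varphi_1(v)+o(1))}$ for each real $v$. Let $G^+(v)=\int e^{v\xi}d\mu(\xi)$ be finite near 0, with $\mu$ a positive measure. Then the Taylor coefficients of $G^+-G$ at 0 of order at most $2tN$ cannot all be bounded by $\delta^{c_0N}$ along the sequence.*

**Proof.** Suppose that they are. We use the Taylor coefficients to approximate values of $G$ slightly to the left of $v=-1$. There $\varphi_1$ is concave, and this will contradict the Cauchy–Schwarz inequality.

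*Step 1: two functions on the unit disc.* Let
$$S(\zeta)=\sum_{j\ge1}\frac{1-\zeta^j}{4j^2-1}.$$
On $[0,1]$, $S$ decreases from $1/2$ to 0. The Fourier series of $|\sin|$ gives $\operatorname{Re}S(e^{i\psi})=\frac\pi4|\sin(\psi/2)|$. From the defining series,
$$\operatorname{Re}S(\zeta)\ge|1-\zeta|^2/6,\qquad|S(\zeta)|\le C|1-\zeta|^{3/4}.\tag{15}$$

Let $W$ be the analytic function with real coefficients whose real part is the Poisson integral of $\frac23(\operatorname{Re}S)^3$. Jensen's inequality gives $\frac23(\operatorname{Re}S)^3\le\operatorname{Re}W$ in the disc. For $0<\zeta<1$ the Poisson kernel is at most $(1-\zeta^2)/(4\zeta\sin^2(\psi/2))$. Hence
$$W(\zeta)\le\frac{1-\zeta^2}{4\zeta}\cdot\frac23\Big(\frac\pi4\Big)^3\cdot\frac2\pi=t^*\,\frac{1-\zeta^2}{2\zeta}.\tag{16}$$

Let $\varepsilon>0$ be small. In Steps 1 and 2, $c$ and $C$ do not depend on $\varepsilon$. Write $\Sigma=S(\zeta)+S(\zeta')-2\varepsilon$. We claim that
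$$\operatorname{Re}(\Sigma^3)/6\le\tfrac23(\operatorname{Re}S(\zeta))^3+\tfrac23(\operatorname{Re}S(\zeta'))^3+C\varepsilon^{7/4}.\tag{17}$$
We have $\operatorname{Re}(\Sigma^3)=(\operatorname{Re}\Sigma)^3-3\operatorname{Re}\Sigma\,(\operatorname{Im}\Sigma)^2$. If $\operatorname{Re}\Sigma\ge0$, (17) follows from convexity of the cube. Otherwise both $\operatorname{Re}S(\zeta)$ and $\operatorname{Re}S(\zeta')$ are at most $2\varepsilon$, and (15) gives $|\operatorname{Im}\Sigma|\le C\varepsilon^{3/8}$. Since $\operatorname{Re}\Sigma\ge-2\varepsilon$, (17) follows again.

*Step 2: truncation.* Put $\lambda=1/(1-2\varepsilon)$ and $v(\zeta)=\lambda(S(\zeta)-\varepsilon)-1/2$, so that $v(0)=0$. Define
$$\Lambda(\zeta)=\exp[N\{v(\zeta)/2+1/12-\lambda^3W(\zeta)\}],\qquad\Psi(\zeta,\zeta')=\Lambda(\zeta)\Lambda(\zeta')\,G(v(\zeta)+v(\zeta')).$$
Since $\varphi_1(v)=(1+v)^3/6-v/2-1/6$,
$$N^{-1}\log|\Psi|\le\lambda^3\operatorname{Re}\{\Sigma^3/6-W(\zeta)-W(\zeta')\}+o(1).\tag{18}$$
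At real points $\Psi$ is positive and equality holds.

Choose $\zeta_1,\zeta_2\in(0,1)$ with $S(\zeta_1)=\varepsilon/4$ and $S(\zeta_2)=\varepsilon/2$. Put $W_i=\lambda^3W(\zeta_i)$. By (17) and (18),
$$\sup|\Psi|\le e^{CN\varepsilon^{7/4}},\qquad\sup_\zeta|\Psi(\zeta,\zeta_j)|\le e^{N(-W_j+C\varepsilon^{7/4})},\qquad\Psi(\zeta_i,\zeta_j)\ge e^{-N(W_i+W_j+C\varepsilon^3)}.$$
As $\varepsilon\to0$ we have $\lambda\to1$ and $\zeta_i\to1$, while $1-\zeta_i\ge c\varepsilon^{4/3}$ by (15). Since $t>t^*$, (16) gives
$$t\log(1/\zeta_i)-W_i\ge c\varepsilon^{4/3}.$$

Let $\overline\Psi$ be the Taylor series of $\Psi$ truncated at degree $\lfloor tN\rfloor$ in each variable. Then $\Psi-\overline\Psi$ is the tail in $\zeta$, plus the tail in $\zeta'$, minus the tail in both. By Cauchy's estimates and the bounds above, each of these at $(\zeta_i,\zeta_j)$ is at most
$$\Psi(\zeta_i,\zeta_j)\exp\{-N(c\varepsilon^{4/3}-C\varepsilon^{7/4}-o(1))\}$$
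in absolute value. Fix $\varepsilon$ so small that $c\varepsilon^{4/3}>C\varepsilon^{7/4}$. Then $\overline\Psi(\zeta_i,\zeta_j)\sim\Psi(\zeta_i,\zeta_j)$.

*Step 3: the contradiction.* Define $\overline\Psi{}^+$ in the same way from $G^+$. Because $v(0)=0$, the difference $\overline\Psi{}^+-\overline\Psi$ depends only on the coefficients of $G^+-G$ of order at most $2tN$. By Cauchy's estimates it is at most $e^{O(N)}\delta^{c_0N}$ at the points $(\zeta_i,\zeta_j)$. Hence $\overline\Psi{}^+(\zeta_i,\zeta_j)\sim\Psi(\zeta_i,\zeta_j)$.

Let $P_i(\xi)$ be the Taylor series of $\zeta\mapsto\Lambda(\zeta)e^{v(\zeta)\xi}$, truncated at degree $\lfloor tN\rfloor$ and evaluated at $\zeta_i$. This is a real polynomial in $\xi$, and $\overline\Psi{}^+(\zeta_i,\zeta_j)=\int P_iP_j\,d\mu$. The Cauchy–Schwarz inequality gives
$$\frac{\Psi(\zeta_1,\zeta_2)^2}{\Psi(\zeta_1,\zeta_1)\Psi(\zeta_2,\zeta_2)}\le1+o(1).$$
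By equality in (18), however, the logarithm of this ratio is
$$\frac{N\lambda^3\varepsilon^3}6\Big\{-2\Big(\frac54\Big)^3+\Big(\frac32\Big)^3+1\Big\}+o(N)=\frac5{64}N\lambda^3\varepsilon^3+o(N),$$
which tends to infinity. □

**Proof of the lower bound.** We pass from total variation to Taylor coefficients by analytic continuation of Laplace transforms. A related device is used by Teh and Polyanskiy (2023).

Suppose that, along a subsequence, a kernel $K$ has total variation error at most $\delta^{t'N}$, where $t'>t^*$. Fix $t\in(t^*,t')$. By A3 and the slow variation of $\alpha_s$, there is a base point with $[s-R,s+R]\subset M$ and $|\alpha_s|\to1$. We may assume that $\alpha_s\to1$; if $\alpha_s\to-1$, replace $v$ by $-v$ below.

By Chebyshev's inequality there is an interval $E\subset[-3,3]$ of values of $z$, of length $\gamma$, with $Q_s(E)\ge\gamma/7$. Take $z_0\in E$ and $x_0=\rho z_0$. Define
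$$T(u)=\frac1{Q_s(E)}\int_Ee^{\Phi(u;x_0,z)}\,dQ_s,\qquad T^+(u)=\frac1{Q_s(E)}\int e^{u(x-x_0)}K(E|X)\,dP_s .$$
On $E$ we have $Y=o(1)$. So by (7), $G(v)=T(Uv)$ satisfies the conditions of Lemma 5. The function $G^+(v)=T^+(Uv)$ is the Laplace transform of a positive measure.

If a real $u$ corresponds to the index $s'$, then
$$T^+(u)-T(u)=\frac{e^{a(u)-ux_0}}{Q_s(E)}\{KP_{s'}(E)-Q_{s'}(E)\}.$$
Fix $C_0$ so large that $\omega=1-2/C_0$ satisfies $\omega t'>t$. On the disc $|u|\le C_0N^{1/2}$ we have $|T|+|T^+|\le\gamma^{-1}e^{O(N)}=\delta^{-o(N)}$. On its real diameter $s'\in M$, so $|T^+-T|\le\delta^{t'N-o(N)}$.

In either half-disc, the harmonic measure of the diameter at points with $|u|\le N^{1/2}$ is at least $1-(4/\pi)\arctan(1/C_0)\ge\omega$. The two-constants theorem gives
$$|T^+-T|\le\delta^{\omega t'N-o(N)}\qquad\text{for }|u|\le N^{1/2}.$$
Since $U/N^{1/2}=\delta^{-1/2}$, the $j$th Taylor coefficient of $G^+-G$ is at most $\delta^{\omega t'N-j/2-o(N)}$ in absolute value. For $j\le2tN$ this is at most $\delta^{c_0N}$, with $c_0=(\omega t'-t)/2$. This contradicts Lemma 5.

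The lower bound therefore holds for $d_{TV}$, and hence for $d_H$. This completes the proof of Theorem 1. □

### A.5. Proofs of the remaining results

**Proof of Corollary 1.** If $\delta/\gamma^{2/3}\to\infty$, apply Theorem 1 with $\min(\delta,\gamma^{1/2})$ and use monotonicity in $\delta$.

Conversely, suppose that $D=\log\Delta/\log\gamma\to\infty$ while $\delta^3/\gamma^2$ is bounded along a subsequence. Put $N'=\min(D^{1/2},1/\gamma)$ and $\delta'=(N'\gamma^2)^{1/3}$. Then $\delta'\to0$, and eventually $\delta'\ge\delta$. Monotonicity and Theorem 1 at $\delta'$ give $D=O(N')$, a contradiction. □

**Proof of Theorem 2.** (i) Theorem 1 provides a kernel whose squared Hellinger error is at most $e^{-(1-o(1))\Gamma}$. The squared Hellinger distance is subadditive over products, and $ne^{-(1-o(1))\Gamma}\to0$.

(ii) By Theorem 1 we can choose $\eta$ smaller than the optimal total variation error for one response, with $n\eta^2\to\infty$.

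We use the randomization criterion of Le Cam (1964); see also Torgersen (1991, Chapter 6). For dominated families on the real line it implies the following. If no kernel has error at most $\eta$, there are a finitely supported prior and a finite decision problem, with loss $\ell\in[0,1]$, whose Bayes risks in the source and the target satisfy $r_P\ge r_Q+\eta/2$.

Draw $s_1,\dots,s_n$ independently from this prior. Let $\phi$ be a Bayes rule for the target, and consider the event
$$\mathcal E=\Big\{\frac1n\sum_{i=1}^n\ell(s_i,\phi(Z_i))\le r_Q+\frac\eta6\Big\}.$$
If the $Z_i$ come from the target, Hoeffding's inequality gives $P(\mathcal E)\ge1-e^{-n\eta^2/18}$.

Now let $(Z_i)$ be produced from $(X_i)$ by any kernel. Given both vectors, the $s_i$ are independent and follow their posterior distributions given $X_i$. The conditional mean of the $i$th loss is therefore at least the minimal posterior risk at $X_i$. These minimal risks are i.i.d. in $[0,1]$ with mean $r_P$. Two applications of Hoeffding's inequality give $P(\mathcal E)\le2e^{-n\eta^2/18}$.

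The prior average of the total variation error is at least the difference of these two probabilities. Thus $\Delta_n\ge1-3e^{-n\eta^2/18}\to1$. □

**Proof of Corollary 2.** Let $\delta$ be $1\pm\varepsilon$ times the expression in the statement, with $0<\varepsilon<1$. Then $\delta\to0$ and $\delta^3/\gamma^2\ge c\log n/\log(1/\gamma)\to\infty$. Moreover $\Gamma\sim(1\pm\varepsilon)^3\log n$. Apply Theorem 2 and monotonicity in $\delta$. □

**Proof of Theorem 3.** Let $e_n$ bound the errors of the two coordinatewise kernels of Theorem 2(i). Apply the forward kernel to the responses of both the clean and the contaminated GLM sample, using the same auxiliary random numbers. The resulting samples $\mathcal S$ and $\mathcal S'$ differ in at most $k$ pairs.

The sample $\mathcal S$ can be coupled with an exact sample $\mathcal S_*$ from the normal model so that $P(\mathcal S\ne\mathcal S_*)\le e_n$. Put $\mathcal S_*'=\mathcal S'$ when $\mathcal S=\mathcal S_*$, and $\mathcal S_*'=\mathcal S_*$ otherwise. Then $\mathcal S_*'$ is an allowed contamination of $\mathcal S_*$, and it equals $\mathcal S'$ with probability at least $1-e_n$.

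The risks of any estimator on $\mathcal S'$ and on $\mathcal S_*'$ thus differ by at most $e_n$. This proves the last assertion and the upper bound. The same argument with the reverse kernel gives the lower bound. □
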